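\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Ball}{{\mathbb B}_{\mu}(R)}
\newcommand{\Rav}{\overline{\mathcal R}}
\newcommand{\Rpt}{{\mathcal R}^{*}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\uw}{\underline{w}}

\begin{document}

\title{Minimax Redundancy of Memoryless Sources in a Variational Distance Ball: The Order for Every Nominal Distribution, Radius and Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossless coding, with real-valued codeword lengths, of $n$ independent symbols drawn from an unknown distribution on $k$ letters. The distribution lies in a total variation ball around a known nominal distribution. First, we give an explicit formula for the minimax average redundancy that is correct up to absolute constant factors for every nominal distribution, radius, finite alphabet and block length. Second, we give a companion formula for the minimax pointwise redundancy, correct up to absolute constant factors and one additive nat. Both orders are attained by codes whose lengths take ${\cal O}(n+k)$ operations to compute once their parameters are fixed. Third, when the average redundancy is large compared with $\log(kn)$, we show that it is asymptotically equal to the capacity of $k$ parallel Poisson channels under two average constraints. Finally, we show that computing it to exponentially small error is NP-hard, already for $n=1$.
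\end{abstract}

\section{Introduction}

A lossless code for a class of sources can be judged by its worst-case length or by its worst-case redundancy, which is the excess length over a code that knows the source. Redundancy is the usual pay-off in universal coding \cite{Davisson,DLG,Shtarkov}, because it isolates the cost of not knowing the distribution. It is well understood for fixed smooth families as the block length grows \cite{CB,Rissanen}, for all memoryless sources on a large alphabet \cite{OS,SW}, and for envelope classes, in which each probability is bounded separately \cite{BGG,AJOS}.

Charalambous, Charalambous and Loyka \cite{CCL} considered a class that describes an approximately correct model. Given a nominal distribution $\mu$ on an alphabet $\Sigma$, it is
\begin{equation}\label{ball}
\Ball=\Big\{\nu\in{\mathbb P}(\Sigma):\ \sum_{x\in\Sigma}|\nu(x)-\mu(x)|\le R\Big\}.
\end{equation}
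They minimized the worst-case average length for one symbol. The solution is a waterfilling with two levels, which also maximizes entropy over the ball \cite{HY}. They named average and pointwise redundancy as further pay-offs to be treated. For one symbol, the pointwise problem has an elementary solution, noted by Baer, Rezaei and Charalambous in their study of relative entropy balls \cite{BRC}.

This paper treats both redundancy pay-offs for blocks of any length $n$. The question is how much a model error of size $R$ costs when the code may learn from the data. Classical asymptotics say little about it. For fixed $k=|\Sigma|$ and $R>0$ their leading term is $\frac{k-1}{2}\log n$, whatever $\mu$ and $R$ are. A nominal model matters most when $R$ is small or the alphabet is large, so a useful answer must be uniform in all the parameters.

Our answer is the following. Put $\alpha=R/2$ and, for $t>0$,
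\[
g_x(t)=-\log\Big(1-(1+t)^{-\max\{1,\;tn\mu(x)\}}\Big).
\]
Let $\asymp$ denote equality up to absolute constant factors. The minimax average redundancy $\Rav_n$ and the minimax pointwise redundancy $\Rpt_n$ satisfy
\begin{align}
\Rav_n&\asymp\inf_{t>0}\Big\{n\alpha\log(1+t)+\sum_{x:\,t\mu(x)\le\alpha}g_x(t)\Big\}\qquad\text{if } n\alpha\ge1,\label{i1}\\
1+\Rpt_n&\asymp1+\inf_{t>0}\Big\{n\log(1+\alpha t)+\sum_{x\in\Sigma}g_x(t)\Big\}.\label{i2}
\end{align}
If $n\alpha<1$, then $\Rav_n\asymp n\alpha\log(1+\alpha/\uw)$, where $\uw$ is the lower water level of \cite{CCL}.

The closest results of this uniform kind concern other models. Mourtada \cite{Mourtada} determines both pay-offs up to absolute constants for subsets of the Gaussian sequence model, including $\ell_1$ balls. Miyaguchi and Yamanishi \cite{MY} bound the regret over $\ell_1$ balls for uniformly smooth logarithmic losses. Neither covers \eqref{ball}, where the noise depends on the symbol and the loss is not uniformly smooth near small probabilities. Acharya \emph{et al.} \cite{AJOS} use Poisson sampling to split the pointwise redundancy of an envelope class into a sum over symbols. In \eqref{ball} the symbols compete for one budget, and the two pay-offs turn out to have different orders. We know of no earlier characterization of either pay-off for \eqref{ball} that is uniform in $\mu$, $R$ and $n$.

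We borrow several tools. They are Poisson sampling \cite{AJOS,YB}, two-part codes \cite{BC}, random rounding as a way to turn an $\ell_1$ penalty into a code length \cite{BHLL}, and the replacement of a ball by a moment constraint, with sparse priors for the lower bound \cite{DJ}.

We establish four results.
\begin{enumerate}
\item The average redundancy is determined up to absolute constants for all $\mu$, $R$, $k$ and $n$ (Theorem~\ref{th:av}). In particular, the code of \cite{CCL} has redundancy of optimal order when $n\alpha<1$.
\item The pointwise redundancy is determined up to absolute constants and one additive nat (Theorem~\ref{th:pt}). One family of two-part codes attains both \eqref{i1} and \eqref{i2}.
\item When the average redundancy is much larger than $\log(kn)$, it is determined up to a factor $1+o(1)$ by a single-letter capacity formula (Theorem~\ref{th:cap}).
\item Computing the average redundancy to exponentially small error is NP-hard even for $n=1$ (Theorem~\ref{th:np}). In contrast, the minimax length is found by a linear-time merging rule in \cite{CCL}.
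\end{enumerate}

Section~\ref{sec:form} states the problem. Section~\ref{sec:main} gives the code, the theorems and the encoding algorithm. Section~\ref{sec:ex} evaluates the formulas in examples, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

Let $2\le k=|\Sigma|<\infty$, and let ${\mathbb P}(\Sigma)$ be the set of probability vectors on $\Sigma$. The nominal distribution $\mu\in{\mathbb P}(\Sigma)$ may have zero entries, and $\alpha=R/2\in(0,1]$. Logarithms are natural. A code is a length function $l:\Sigma^n\to[0,\infty]$ that satisfies the Kraft inequality $\sum_{x^n}e^{-l(x^n)}\le1$. Passing to a prefix code with integer lengths costs less than one code letter per block.

\begin{problem}
Given $\mu$, $R$ and $n\ge1$, determine
\begin{align*}
\Rav_n&=\min_l\max_{\nu\in\Ball}\big\{\E_{\nu^n}\,l(X^n)-nH(\nu)\big\},\\
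\Rpt_n&=\min_l\max_{\nu\in\Ball}\ \max_{x^n:\,\nu^n(x^n)>0}\big\{l(x^n)+\log\nu^n(x^n)\big\}.
\end{align*}
\end{problem}

We use two classical identities. The redundancy--capacity theorem \cite{DLG} states that $\Rav_n=\max I(\nu;X^n)$, where the maximum is over priors on $\Ball$. Shtarkov's formula \cite{Shtarkov} states that
\begin{equation}\label{sht}
\Rpt_n=\log\sum_{x^n}\max_{\nu\in\Ball}\nu^n(x^n).
\end{equation}
The sequence $\Rpt_n$ is nondecreasing and subadditive \cite[Lemma 8]{AJOS}.

The water levels of \cite{CCL} are defined by
\[
\sum_x(\uw-\mu(x))^+=\alpha,\qquad \sum_x(\mu(x)-\overline w)^+=\alpha .
\]
The minimax length code for one symbol is $-\log\nu^\dagger$. Here $\nu^\dagger$ is $\mu$ clipped to $[\uw,\overline w]$ if $\uw<1/k$, and is uniform otherwise. In both cases $\nu^\dagger\in\Ball$. Since $k\uw-1\le\alpha\le1$, we also have $\nu^\dagger(x)\ge\uw/2$ for all $x$.

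The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $f\lesssim g$ means $f\le Cg$. We write $P_\lambda$ for the Poisson distribution with mean $\lambda$, and
\[
d(\lambda\|a)=\D(P_\lambda\|P_a)=\lambda\log(\lambda/a)-\lambda+a .
\]

\section{Main Results}\label{sec:main}

We first construct a family of codes, and then a family of unfavourable random sources. Both depend on one parameter $t>0$, and optimizing it makes the two bounds meet.

Let $N>0$ be real. It equals $n$ unless stated otherwise. Put
\begin{equation}\label{notation}
A=N\alpha,\quad m_x=N\mu(x),\quad s=\log(1+t),\quad \Delta_x=\max\{1,tm_x\},\quad u_x=s\Delta_x .
\end{equation}
With $\psi(u)=-\log(1-e^{-u})$, define
\[
G_N(t,S)=\sum_{x\in S}\psi(u_x),\qquad S_t=\{x:\ t\mu(x)\le\alpha\}.
\]
The function $\psi$ is decreasing, and
\begin{equation}\label{psi}
\max\{e^{-u},\log(1/u)\}\le\psi(u)\le\log(1+1/u),\qquad \psi(u)\le2e^{-u}\ \text{ for } u\ge1 .
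\end{equation}
Also $\psi(s)=\log(1+1/t)$. The two quantities of interest are
\begin{align*}
\Phi_n&=\begin{cases}
\inf_{t>0}\{n\alpha\log(1+t)+G_n(t,S_t)\},& n\alpha\ge1,\\
n\alpha\log(1+\alpha/\uw),& n\alpha<1,
\end{cases}\\
\Phi_n^*&=\inf_{t>0}\{n\log(1+\alpha t)+G_n(t,\Sigma)\}.
\end{align*}
When a single symbol is under discussion we drop the subscript $x$.

\subsection{A Waterfilling Code with Quantized Corrections}

Fix $t>0$ and a set $S\subseteq\Sigma$ that contains all zeros of $\mu$. For $x\in S$, raise the nominal count $m_x$ to the water level $1/t$ if it is below that level, and allow corrections in steps of $\Delta_x$. This gives the grid
\[
a_x(j)=\max\{m_x,1/t\}+j\Delta_x=\Delta_x(1/t+j),\qquad j\in{\mathbb Z},\ j\ge-1/t .
\]
For $x\notin S$ allow only $j=0$, with $a_x(0)=m_x$. If the symbol $x$ occurs $y_x$ times in $x^n$, set
\begin{equation}\label{code}
l_{t,S}(x^n)=2G_n(t,S)-n+\sum_x\min_j\Big\{a_x(j)-y_x\log\frac{a_x(j)}{n}+u_x|j|\Big\}.
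\end{equation}

To verify the Kraft inequality, note that $\sum_{j\in\mathbb Z}e^{-u|j|}\le e^{2\psi(u)}$. Hence the weights
\[
\pi({\bf j})=\exp\Big(-2G_n(t,S)-\sum_xu_x|j_x|\Big)
\]
sum to at most one. If $a=\sum_xa_x(j_x)>0$, put $\nu_{\bf j}(x)=a_x(j_x)/a$. The inequality $a-n\ge n\log(a/n)$ gives $e^{-l_{t,S}(x^n)}\le\sum_{\bf j}\pi({\bf j})\nu_{\bf j}^n(x^n)$, and the right side has total mass at most one.

For a source $\nu$, write $\lambda_x=n\nu(x)$. Then
\begin{equation}\label{ident}
l_{t,S}(x^n)+\log\nu^n(x^n)=2G_n(t,S)+\sum_x\min_j\Big\{y_x\log\frac{\lambda_x}{a_x(j)}-\lambda_x+a_x(j)+u_x|j|\Big\}.
\end{equation}
The next lemma shows that a unit of model error costs at most $4\log(1+t)$ on average and at most $4t$ on the worst sequence.

\begin{lemma}\label{le:round}
Consider a symbol in $S$, and let $\lambda\ge0$.
\begin{enumerate}
\item[(a)] Some $j$ satisfies $d(\lambda\|a(j))+u|j|\le4s|\lambda-m|+6\psi(u)$.
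\item[(b)] For every $y\ge0$, with $y=0$ if $\lambda=0$, some $j$ satisfies
\[
y\log\frac{\lambda}{a(j)}-\lambda+a(j)+u|j|\le4t|\lambda-m|+6\psi(u).
\]
\end{enumerate}
Moreover, for any $m>0$,
\begin{equation}\label{near}
|\lambda-m|\le tm\quad\Longrightarrow\quad d(\lambda\|m)\le2s|\lambda-m| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:round}.
\end{proof}

\subsection{Unfavourable Sources}

Both lower bounds come from one functional. Let $\nu\in\Ball$ be random, and let $Y=(Y_x)$ be a random vector of counts with finite mean, defined on the same probability space. Put $|Y|=\sum_xY_x$ and
\[
J_N(\nu,Y)=H(Y)+\E\sum_x\log P_{N\nu(x)}(Y_x).
\]
Call $(\nu,Y)$ \emph{matched} if, given $\nu$, the $Y_x$ are independent with laws $P_{N\nu(x)}$. In that case $J_N=I(\nu;Y)$.

\begin{lemma}\label{le:pois}
The following hold.
\begin{enumerate}
\item[(a)] If the pair is matched and $N\ge n$, then $J_N\le(N/n)\Rav_n$.
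\item[(b)] For every pair and every $N$, we have $J_N\le(1+\E|Y|/n)\,\Rpt_n$.
\item[(c)] Some matched pair has $J_n\ge\big(1-\frac1{2\sqrt n}\big)\Rav_n$. Also, $\Rav_j\le\max\{1,j/n\}\Rav_n$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:pois}.
\end{proof}

For one symbol with nominal count $m$, consider an increment $W\ge0$ and a count $Y$, and put
\[
J(W,Y)=H(Y)+\E\log P_{m+W}(Y).
\]
This pair is matched if $Y$ has law $P_{m+W}$ given $W$, and then $J=I(W;Y)$. It has \emph{height} $b$ if $W$ takes all its values in $\{0,b\}$, or all its values in $[0,b/2]$.

\begin{lemma}\label{le:one}
There are absolute constants $c,C_0>0$ such that the following hold for all $m\ge0$ and $t>0$.
\begin{enumerate}
\item[(a)] If $b\ge\Delta$, the matched pair with $W$ uniform on $\{0,b\}$ has $J\ge c\min\{1,sb\}$.
\item[(b)] Some matched pair of height $\max\{\Delta,1/s\}$ has $J\ge c\,(\psi(u)+s\,\E W)$.
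\item[(c)] Some pair of height at most $C_0/t$ has $J\ge c\,(\psi(u)+t\,\E W)$ and $\E Y\le2m+(1+t)\E W$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:one}.
\end{proof}

The next lemma combines these pairs into a source that lies in the ball with probability one. It uses no concentration, so it applies even when the budget allows only one increment.

\begin{lemma}\label{le:join}
Let $S$ be $S_t$ or $\Sigma$, and let $\beta,\sigma>0$. Suppose that each $x\in S$ has a pair of height at most $A$ with $J\ge\beta(\psi(u_x)+\sigma\E W_x)$. Then there is a pair $(\nu,Y)$ with $\nu\in\Ball$ and
\[
J_{N+A}(\nu,Y)\ge\frac{\beta}{16}\min\{G_N(t,S),\ \sigma A\}.
\]
If the given pairs are matched, so is $(\nu,Y)$. If they satisfy $\E Y_x\le2m_x+(1+t)\E W_x$, then $\E|Y|\le2N+(1+t)A$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:join}.
\end{proof}

\subsection{Average and Pointwise Redundancy}

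\begin{theorem}\label{th:av}
There is an absolute constant $c>0$ such that, for all $k\ge2$, $\mu\in{\mathbb P}(\Sigma)$, $R\in(0,2]$ and $n\ge1$,
\[
c\,\Phi_n\le\Rav_n\le32\,\Phi_n .
\]
The upper bound is achieved by $l_{t,S_t}$ for a suitable $t$ if $n\alpha\ge1$, and by the code $-\log(\nu^\dagger)^n$ if $n\alpha<1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\nu\in\Ball$. Then $\sum_x|\lambda_x-m_x|\le2A$, and each term is at most $A$. Take $S=S_t$ in \eqref{ident}. For $x\in S_t$, replace the minimum by the value at the $j$ of Lemma~\ref{le:round}(a). For $x\notin S_t$ we have $A<tm_x$, so \eqref{near} applies. Since $\E y_x=\lambda_x$, the average redundancy is at most $8sA+8G_n(t,S_t)$. This settles the case $n\alpha\ge1$.

For $n\alpha<1$, note that $|\nu(x)-\nu^\dagger(x)|\le2\alpha\le(4\alpha/\uw)\nu^\dagger(x)$ and $\sum_x|\nu(x)-\nu^\dagger(x)|\le4\alpha$. By \eqref{near},
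\[
\D(\nu\|\nu^\dagger)=\sum_xd(\nu(x)\|\nu^\dagger(x))\le8\alpha\log(1+4\alpha/\uw)\le32\alpha\log(1+\alpha/\uw).
\]

\emph{Lower bound.} Take $N=\max\{n,1/\alpha\}$ in \eqref{notation}, so that $A\ge1$. We claim that for every $t$,
\begin{equation}\label{key}
\Rav_n\ge c\,\frac nN\min\{G_N(t,S_t),\ sA\}.
\end{equation}
We may assume that $S_t$ is not empty. Every $x\in S_t$ has $\Delta_x\le A$.

If $sA\ge1$, the pairs of Lemma~\ref{le:one}(b) therefore have height at most $A$. Lemma~\ref{le:join} with $\sigma=s$ and Lemma~\ref{le:pois}(a) give \eqref{key}, because $N+A\le2N$.

If $sA<1$, choose $x\in S_t$ and another symbol $x'$. Add $A$ to either $m_x$ or $m_{x'}$, each with probability $1/2$, and divide the resulting vector by $N+A$. This gives a random $\nu\in\Ball$. By Lemma~\ref{le:one}(a), the matched pair has $J_{N+A}\ge I(\nu;Y_x)\ge csA$, and \eqref{key} follows again.

Now let $n\alpha\ge1$, so that $N=n$. Choose $t$ with $sA=\Phi_n/2$. The definition of $\Phi_n$ gives $G_n(t,S_t)\ge\Phi_n/2$, and \eqref{key} finishes this case.

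Finally let $n\alpha<1$, so that $N=1/\alpha$ and $A=1$. Put $r=\alpha/\uw$ and $t=\min\{r,\sqrt r\}$. By the definition of $\uw$, at least $\max\{1,r\}$ symbols satisfy $\mu(x)\le\uw$. They belong to $S_t$ and have $\Delta_x=1$. Hence
\[
G_N(t,S_t)\ge\max\{1,r\}\log(1+1/t)\ge s .
\]
The last step is clear for $t\le1$, and for $t>1$ it reads $t^2\log(1+1/t)\ge t\log2\ge\log(1+t)$. Since $s\ge\frac12\log(1+r)$, \eqref{key} gives the result.
\end{proof}

\begin{theorem}\label{th:pt}
There is an absolute constant $c>0$ such that, for all $k\ge2$, $\mu\in{\mathbb P}(\Sigma)$, $R\in(0,2]$ and $n\ge1$,
\[
c\,\Phi^*_n-1\le\Rpt_n\le13\,\Phi^*_n .
\]
The upper bound is achieved by $l_{t,\Sigma}$ for a suitable $t$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{ident} and Lemma~\ref{le:round}(b), every distribution $\nu$ satisfies
\begin{equation}\label{ptb}
l_{t,\Sigma}(x^n)+\log\nu^n(x^n)\le4tn\sum_x|\nu(x)-\mu(x)|+8G_n(t,\Sigma).
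\end{equation}
Let $\nu\in\Ball$. If $\alpha t\le1$, the first term is at most $8n\alpha t\le12n\log(1+\alpha t)$.

If $\alpha t>1$, choose $\rho\in{\mathbb P}(\Sigma)$ with $\nu\le\mu+\alpha\rho$, and put $\nu'=(t\mu+\rho)/(1+t)$. Then $\nu\le\alpha(1+t)\nu'\le(1+\alpha t)\nu'$. Applying \eqref{ptb} to $\nu'$ bounds the pointwise redundancy for $\nu$ by
\[
n\log(1+\alpha t)+8n+8G_n(t,\Sigma)\le13n\log(1+\alpha t)+8G_n(t,\Sigma).
\]

\emph{Lower bound.} Put $r=\Phi_n^*/2$. By taking $c$ small we may assume $r\ge C_0$. Choose $t$ with $n\log(1+\alpha t)=r$. Then $G_n(t,\Sigma)\ge r$ and $tA\ge r\ge C_0$.

Suppose that $\alpha t\le e^2$. The pairs of Lemma~\ref{le:one}(c) have height at most $A$. Lemma~\ref{le:join} with $\sigma=t$ gives a pair with $J_{n+A}\ge cr$ and $\E|Y|\le(3+e^2)n$. Lemma~\ref{le:pois}(b) then gives $\Rpt_n\ge cr$.

Suppose that $\alpha t>e^2$. Then $n\le r\le G_n(t,\Sigma)\le k/t$, so $k\ge tn\ge n$. At least $(k/e)^n$ sequences consist of $n$ distinct symbols. Each has probability at least $(\alpha/n)^n$ under $(1-\alpha)\mu+\alpha\rho$, where $\rho$ is its empirical distribution. By \eqref{sht},
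\[
\Rpt_n\ge n\log\frac{\alpha k}{en}\ge n\log\frac{\alpha t}{e}\ge\frac r4 .\qedhere
\]
\end{proof}

\begin{remark}
All sources used in these lower bounds belong to the contamination class $\{(1-\alpha)\mu+\alpha\rho:\rho\in{\mathbb P}(\Sigma)\}$ of Huber \cite{Huber}, which is a subset of $\Ball$. Theorems~\ref{th:av} and~\ref{th:pt} therefore hold for that class too.
\end{remark}

\subsection{The Leading Constant and the Exact Value}

Let $Y_x$ have law $P_{\Lambda_x}$ given $\Lambda_x$, and define
\begin{equation}\label{cap}
{\cal C}_n=\sup\Big\{\sum_xI(\Lambda_x;Y_x):\ \sum_x\E\Lambda_x=n,\ \ \sum_x\E|\Lambda_x-n\mu(x)|\le nR\Big\}.
\end{equation}
The supremum is over the laws of $k$ scalar random variables $\Lambda_x\in[0,n]$.

\begin{theorem}\label{th:cap}
Let $L=\log(ekn)$. For all $k\ge2$, $\mu\in{\mathbb P}(\Sigma)$, $R\in(0,2]$ and $n\ge1$,
\[
|\Rav_n-{\cal C}_n|\le C\,{\cal C}_n^{3/4}L^{1/4}.
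\]
In particular, $\Rav_n/{\cal C}_n\to1$ along any sequence of instances with $\Phi_n/\log(kn)\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:cap}.
\end{proof}

The three theorems above are approximations. The next one shows that, unless ${\rm P}={\rm NP}$, there is no efficiently computable exact formula for the average redundancy.

\begin{theorem}\label{th:np}
Let $n=1$ and $R=1$. Given a rational $\mu$ and an integer $p$ in unary, it is NP-hard to compute $\Rav_1$ to within $2^{-p}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:np}.
\end{proof}

\subsection{An Algorithm for Computing the Codeword Lengths}

In the infima that define $\Phi_n$ and $\Phi^*_n$, the first term increases continuously with $t$ and the second does not increase. Any $t$ sufficiently close above their crossing point is therefore optimal within a factor $3$, and such a $t$ can be found by bisection.

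Given $t$, each minimization in \eqref{code} is that of the convex function $a-y_x\log a+s|a-a_x(0)|$ over a grid. Its real minimizer is explicit, so at most two grid points need to be examined. Algorithm~\ref{alg} thus uses ${\cal O}(n+k)$ arithmetic operations and logarithms. An encoder sends ${\bf j}$ using the weights $\pi$, and then sends $x^n$ using $\nu_{\bf j}$.

\begin{algorithm}
\caption{Computing $l_{t,S}(x^n)$}\label{alg}
\begin{algorithmic}
\STATE Count the occurrences $y_x$ of each symbol, and set $j_x=0$ for $x\notin S$.
\FOR{$x\in S$}
\STATE $\xi\leftarrow a_x(0)$
\STATE \textbf{if} $y_x>(1+s)a_x(0)$ \textbf{then} $\xi\leftarrow y_x/(1+s)$
\STATE \textbf{if} $y_x<(1-s)a_x(0)$ \textbf{then} $\xi\leftarrow y_x/(1-s)$
\STATE Let $j_x$ index the better, in \eqref{code}, of the grid points adjacent to $\xi$.
\ENDFOR
\RETURN ${\bf j}$ and the value \eqref{code}.
\end{algorithmic}
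\end{algorithm}

\section{Illustrative Examples}\label{sec:ex}

\subsection{The uniform nominal distribution}

\begin{corollary}\label{co:unif}
Let $\mu$ be uniform, and put $\kappa=n\alpha^2/k$. Then
\[
\Rav_n\asymp\begin{cases}
n\alpha\log\big(1+\min\{\alpha k,\ z+\sqrt z\}\big),\quad z=\dfrac kn\log\dfrac e\kappa,&\kappa<1,\\[2mm]
k\log(1+\kappa),&\kappa\ge1 .
\end{cases}
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:unif}.
\end{proof}

As $n$ grows, the redundancy passes through up to four regimes. While $\alpha k\le z+\sqrt z$, it has order $n\alpha\log(1+\alpha k)$, which is linear in $n$. After that it has order $n\alpha\log(1+z)$ while $z>1$, and order $\alpha\sqrt{nk\log(e/\kappa)}$ once $z\le1$. The familiar logarithmic growth begins only at $n=k/\alpha^2$.

\subsection{Dependence on the nominal distribution and on the pay-off}

Let $n=k$ and $n^{-1/2}\le\alpha\le e^{-2}$, and put $h=\log(1/\alpha)$. The orders are as follows.
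\begin{center}
\begin{tabular}{l|cc}
 & $\Rav_n$ & $\Rpt_n$\\ \hline
$\mu$ uniform & $n\alpha\log h$ & $n\alpha h/\log h$\\
$\mu$ a point mass & $n\alpha h$ & $n\sqrt\alpha$
\end{tabular}
\end{center}
The first entry is Corollary~\ref{co:unif} with $z=1+2h$. Its iterated logarithm is the one known for the Poisson channel with dark current at low power \cite{LSVW}.

For the second entry, let $t_0$ solve $t_0\log(1+t_0)=h$, so that $t_0\asymp h/\log h$. Then $G_n(t_0,\Sigma)\le2n\alpha$ and $G_n(t_0/2,\Sigma)\ge n\sqrt\alpha$, which gives $\Phi_n^*\asymp n\alpha t_0$.

For a point mass, both $G_n(t,S_t)$ and $G_n(t,\Sigma)$ have order $k\log(1+1/t)$. With this substitution the two infima are attained at $t=1/\alpha$ and $t=1/\sqrt\alpha$. In both rows the additive term of Theorem~\ref{th:pt} can be dropped, because $\Rpt_n\ge\Rav_n\ge c$.

Thus the radius alone does not determine the order of the redundancy, and the two pay-offs can differ by a power of $1/\alpha$.

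\section{Conclusions}\label{sec:con}

For memoryless sources in a total variation ball on a finite alphabet, we have determined the order of the minimax average redundancy for all values of the parameters. We have also determined the order of the minimax pointwise redundancy, up to one additive nat. The minimax length code of \cite{CCL} has average redundancy of optimal order for blocks shorter than $2/R$. For longer blocks, a water level followed by quantized corrections achieves the optimal order. The leading constant of the average redundancy is given by \eqref{cap} whenever that redundancy is much larger than $\log(kn)$.

The absolute constants have not been optimized. The leading constant of the pointwise redundancy, and balls around sources with memory, are not treated here.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{le:round}}\label{ap:round}

For $\lambda\ge a>0$, the identity $d(\lambda\|a)=\int_a^\lambda\log(v/a)\,dv$ and concavity give
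\begin{equation}\label{d1}
\tfrac12(\lambda-a)\log(\lambda/a)\le d(\lambda\|a)\le(\lambda-a)\log(\lambda/a).
\end{equation}
For $\lambda\le a$, the inequality $\log v\le v-1$ gives
\begin{equation}\label{d2}
d(\lambda\|a)\le(a-\lambda)^2/a\le a-\lambda .
\end{equation}
Since $\min\{1,t\}\le2s$, these imply \eqref{near}.

Write $a_0=a(0)$, so that $\Delta=ta_0$ and $u|j|=s|a(j)-a_0|$. Let $a$ be the grid point obtained by rounding $\lambda$ towards $a_0$. We first bound the left sides of (a) and (b) by $4s|\lambda-a_0|$ and $4t|\lambda-a_0|$, respectively.

For (a), use the point $a$. There are three cases.
\begin{itemize}
\item If $\lambda\ge a_0$, then $\lambda\le(1+t)a$, and so $d(\lambda\|a)\le s(\lambda-a)$.
\item If $\lambda<a_0$ and $a\ge a_0/2$, then $d(\lambda\|a)\le\min\{1,2t\}(a-\lambda)\le3s(a-\lambda)$.
\item If $a<a_0/2$, then $j\le-1$, which forces $t\le1$. Hence $d(\lambda\|a)\le ta_0\le2t(a_0-a)\le3s(a_0-a)$.
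\end{itemize}
Adding $s|a-a_0|$ gives at most $4s|\lambda-a_0|$ in each case.

For (b), suppose first that $\lambda\ge a_0$. Choose the grid point $a+\Delta$ with probability $\theta$ and $a$ otherwise, where
\[
\theta=\frac{\log(\lambda/a)}{\log(1+\Delta/a)} .
\]
Then $\E\log a(j)=\log\lambda$, so the term containing $y$ has mean zero. Since $\Delta/a\le t$ and $v/\log(1+v)$ is increasing, $\theta\Delta\le(\lambda-a)t/s$. Using $t/s\le1+t$, the mean of the left side is
\[
(1+s)\theta\Delta-(\lambda-a)+s(a-a_0)\le2t(\lambda-a_0).
\]
One of the two grid points does at least as well as the mean.

Now suppose that $\lambda<a_0$.
\begin{itemize}
\item If $t\ge1/4$, then $j=0$ gives at most $a_0-\lambda\le4t(a_0-\lambda)$.
\item If $t<1/4$ and $\lambda<a_0/2$, the point $a$ gives at most $\Delta+s(a_0-\lambda)\le3t(a_0-\lambda)$.
\item If $t<1/4$ and $\lambda\ge a_0/2$, then $a-\Delta>0$. Choose $a-\Delta$ with probability $\theta=\log(a/\lambda)/\log(a/(a-\Delta))$, and $a$ otherwise. Again $\E\log a(j)=\log\lambda$. Moreover, $(a-\lambda)(1-\Delta/a)\le\theta\Delta\le a-\lambda$. The mean of the left side is therefore
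\[
(a-\lambda-\theta\Delta)+s(a_0-a+\theta\Delta)\le3t(a_0-\lambda).
\]
\end{itemize}

It remains to replace $a_0$ by $m$. If $a_0=m$ or $\lambda\ge a_0$, then $|\lambda-a_0|\le|\lambda-m|$. Otherwise $\lambda<a_0=1/t$ and $\psi(u)=\log(1+1/t)$. If $t\le1$, both bounds just proved are at most $4\le6\psi(u)$. If $t>1$, the choice $j=0$ makes both left sides at most $1/t\le2\psi(u)$. \qed

\subsection{Proof of Lemma~\ref{le:pois}}\label{ap:pois}

For a fixed prior, put $I_j=I(\nu;X^j)$. The increments $H(X_{j+1}|X^j)-H(X_1|\nu)$ are nonnegative and nonincreasing. Thus $I_j$ is nondecreasing and concave, with $I_0=0$. This gives $I_j\le\max\{1,j/n\}I_n$, and hence the second statement of (c).

For a matched pair, $K=|Y|$ has law $P_N$ and is independent of $\nu$, and $Y$ is the count vector of $K$ samples from $\nu$. So $J_N=\E I_K$. Jensen's inequality, applied to the linear interpolation of $I_j$, gives (a). For $N=n$ we also have
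\[
\E I_K\ge I_n\,\frac{\E\min\{K,n\}}{n}\ge\Big(1-\frac1{2\sqrt n}\Big)I_n,
\]
because $\E(n-K)^+=\frac12\E|K-n|\le\frac12\sqrt n$. A capacity-achieving prior completes the proof of (c).

For a general pair, $\prod_xP_{N\nu(x)}(Y_x)$ equals $P_N(K)$ times the multinomial probability of $Y$ under $\nu$. Bound the latter by its maximum over the ball, condition on $K$, and apply Jensen's inequality and \eqref{sht}. This gives
\[
J_N\le\E\,\Rpt_K-\D(\mathrm{law}(K)\|P_N)\le\E\,\Rpt_K .
\]
Monotonicity and subadditivity give $\Rpt_j\le(1+j/n)\Rpt_n$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{le:one}}\label{ap:one}

(a) For $b\ge\Delta$ we have $m\le b/t$ and $b\ge1$. Hence
\begin{equation}\label{snr}
\frac{b^2}{m+b}\ge b(1-e^{-s})\ge\tfrac12\min\{1,sb\}.
\end{equation}
Relative entropy satisfies $\D(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$. Apply this to $P_m$ and $P_{m+b}$, with $Q$ their average, and use the triangle inequality:
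\[
I(W;Y)\ge\tfrac14\big\|\sqrt{P_{m+b}}-\sqrt{P_m}\big\|_2^2
=\tfrac12\Big(1-e^{-(\sqrt{m+b}-\sqrt m)^2/2}\Big)
\ge\tfrac12\Big(1-e^{-b^2/(8(m+b))}\Big).
\]
Now apply \eqref{snr}.

(b) Suppose that $u\ge1$. Let $W=\Delta$ with probability $p=e^{-u}$, and $W=0$ otherwise. Mutual information is concave in the input law and $p<1/2$, so part (a) gives $J\ge cp$.

For a second bound, let $F=\{Y\ge m+\Delta/2\}$. By \eqref{snr}, $m+\Delta\le2\Delta^2$, so Cantelli's inequality gives $P_{m+\Delta}(F)\ge1/9$. The Chernoff bound and \eqref{d1} give
\[
P_m(F)\le\exp\Big(-\frac\Delta4\log(1+t/2)\Big)\le e^{-u/8}.
\]
The law $Q$ of $Y$ therefore has $Q(F)\le2e^{-u/8}$. By data processing,
\[
J\ge p\,\D(P_{m+\Delta}\|Q)\ge p\Big(P_{m+\Delta}(F)\log\frac1{Q(F)}-\log2\Big)\ge p\Big(\frac u{72}-1\Big).
\]
The two bounds together give $J\ge cup$. This suffices, since $s\E W=up$ and $\psi(u)\le2p$.

Suppose that $u<1$, and put $b=1/s>\Delta$. Then $m\le\Delta/s=ub^2$ and $b\le ub^2$. The pair of part (a) has $J\ge c$. If instead $W$ is uniform on $[0,b/2]$, then $\E(Y-m-W)^2\le m+b\le2ub^2$. The Gaussian bound on the differential entropy of $W$ given $Y$ yields
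\[
J\ge\log\frac b2-\frac12\log(4\pi eub^2)=\frac12\log\frac1{16\pi eu}.
\]
The better of the two pairs has $J\ge c(1+\log(1/u))$. This suffices by \eqref{psi}, since $s\E W\le1$.

(c) We distinguish three cases. In the first two, $t\le120$, which implies $t\le26s$ and $s<5$.

\emph{Case 1: $t\le120$ and $u\le1040$.} Use the pair of part (b). Its height is $\max\{u,1\}/s\le C_0/t$, and $\E Y=m+\E W$.

\emph{Case 2: $t\le120$ and $u>1040$.} Here $\Delta=tm$ and $40\le s^2m\le u$. Put $b=8/s$, so that $b\le\min\{m,sm/2\}$, and put $p=e^{-u}$. With probability $p$, let $W=b$ and draw $Y$ from $P_{m+sm}$. Otherwise let $W=0$ and draw $Y$ from $P_m$. If $Q$ is the law of $Y$, then
\[
J=p\big[(m+sm)\log(1+b/m)-b\big]-\D(Q\|P_m).
\]
The bracket is at least $b(sm-b)/(m+b)\ge bs/4=2$. Also
\[
\D(Q\|P_m)\le\chi^2(Q\|P_m)=p^2(e^{s^2m}-1)\le p .
\]
Hence $J\ge p$, while $\psi(u)+t\E W\le Cp$ and $\E Y=m(1+ps)\le2m$.

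\emph{Case 3: $t>120$.} Put $b=120/t<1$, $y=\lfloor\Delta\rfloor\ge\Delta/2$ and $p=e^{-u}/(8e)$. With probability $p$, let $(W,Y)=(b,y)$. Otherwise let $W=0$ and draw $Y$ from $P_m$. Then
\[
J=(1-p)\D(P_m\|Q)+p\log\frac{P_{m+b}(y)}{Q(y)}\ge p\log\frac{P_{m+b}(y)}{P_m(y)+p}.
\]
Since $m\le\Delta/t$,
\[
P_{m+b}(y)\ge e^{-1}(1+120/\Delta)^{\Delta/2}P_m(y)\ge(11/e)P_m(y)\ge4P_m(y).
\]
Next use $m+b\ge\Delta/t$, $y^y/y!\ge2^{y-1}$ and $m\le y/60$ to obtain
\[
P_{m+b}(y)\ge e^{-m-1}t^{-y}\,2^{y-1}\ge e^{-u}/(2e)=4p .
\]
Thus $J\ge p\log2$. Since $u>1$, we have $\psi(u)+t\E W\le Cp$. Finally $pt\le1$, so $\E Y\le m+p(1+tm)\le2m+t\E W$. \qed

\subsection{Proof of Lemma~\ref{le:join}}\label{ap:join}

Let $x_0$ be a most probable symbol under $\mu$. The term $\psi(u_x){\bf 1}\{x\in S\}$ is nonincreasing in $\mu(x)$, and $k\ge2$. So deleting $x_0$ from $S$ removes at most half of $G_N(t,S)$.

Each remaining $W_x$ either lies in $[0,A/2]$ or lies in $\{0\}\cup(A/2,A]$. Keep the symbols of one of these two kinds, chosen so that the set $T$ of kept symbols has $G_N(t,T)\ge G_N(t,S)/4$. Put
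\[
\theta=\min\Big\{1,\ \frac{A}{4\sum_{x\in T}\E W_x}\Big\}.
\]

Process the symbols in order, with $x_0$ last, and generate $(V_x,Y_x)$ as follows. A symbol $x\in T$ is \emph{used} if an independent coin with success probability $\theta$ succeeds and the earlier $V$'s sum to at most $A/2$. If $x$ is used, draw $(V_x,Y_x)$ from its given pair. For every other $x\ne x_0$, put $V_x=0$ and draw $Y_x$ from $P_{m_x}$. For either kind of kept symbol, $\sum_{x\ne x_0}V_x\le A$. Put $V_{x_0}=A-\sum_{x\ne x_0}V_x$, and draw $Y_{x_0}$ from $P_{m_{x_0}+V_{x_0}}$. Finally set
\[
\nu(x)=\frac{m_x+V_x}{N+A}.
\]
Then $\nu=(\mu+\alpha\rho)/(1+\alpha)$ with $\rho=V/A$, so $\nu\in\Ball$.

We have $\sum_{x\in T}\E V_x\le\theta\sum_{x\in T}\E W_x\le A/4$. By Markov's inequality, each $x\in T$ is used with probability at least $\theta/2$. Expand $H(Y)$ by the chain rule, and condition each term further on the earlier $V$'s and on whether $x$ is used. This can only lower the entropy. An unused symbol then contributes zero to $J_{N+A}$, and a used one contributes the value $J$ of its pair. Therefore
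\[
J_{N+A}\ge\frac{\beta\theta}2\Big(G_N(t,T)+\sigma\sum_{x\in T}\E W_x\Big)\ge\frac\beta2\min\Big\{G_N(t,T),\frac{\sigma A}4\Big\},
\]
which implies the stated bound.

If the given pairs are matched, then given $V$ the $Y_x$ are independent with laws $P_{m_x+V_x}$. Under the moment hypothesis, $\E Y_x\le2m_x+(1+t)\E V_x$ for every $x$, and summing gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{th:cap}}\label{ap:cap}

A nonnegative integer random variable with mean $v$ has entropy at most $(1+v)\log(1+v)-v\log v\le\log(e(1+v))$. Hence each term in \eqref{cap} is at most $L$. By concavity,
\[
{\cal C}_n\le k\log(1+n/k)+n\log(1+k/n)\le2nL .
\]
In particular,
\begin{equation}\label{small}
{\cal C}_n/\sqrt n\le2\,{\cal C}_n^{3/4}L^{1/4}.
\end{equation}

\emph{Upper bound.} For a matched pair with $N=n$, the variables $\Lambda_x=n\nu(x)$ are feasible in \eqref{cap}, and $I(\nu;Y)\le\sum_xI(\Lambda_x;Y_x)$. Lemma~\ref{le:pois}(c) gives $\Rav_n\le(1+1/\sqrt n){\cal C}_n\le2{\cal C}_n$. Now use \eqref{small}.

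\emph{Lower bound.} Fix $0<\eta\le1/4$ and put $b=\eta^3A$. Start with feasible laws whose total information is $I$. We modify them in three steps.

\emph{Step 1: create slack.} Replace each $\Lambda_x$ by $m_x$ with probability $2\eta$. The total mean remains $n$, and now $\sum_x\E|\Lambda_x-m_x|\le2A(1-2\eta)$. By concavity, the total information is at least $(1-2\eta)I$.

\emph{Step 2: remove large random deviations.} Let $p_x$ be the probability that $|\Lambda_x-m_x|>b$. Then $p=\sum_xp_x\le2\eta^{-3}$. Call the conditional laws on this event and on its complement the \emph{far} and \emph{near} laws. If an event is null, take the point mass at $m_x$ as its conditional law. Let $I_x$ be the information under the near law, and let $h_2$ be the binary entropy function. Then
\[
I(\Lambda_x;Y_x)\le h_2(p_x)+(1-p_x)I_x+p_xL,\qquad \sum_xh_2(p_x)\le p\log\frac{ek}p\le pL+1 .
\]
It follows that $\sum_x(1-p_x)I_x\ge(1-2\eta)I-CL\eta^{-3}$.

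Now vary the mixing weights $(p_x)$ over $[0,1]^k$, keeping the near and far laws fixed. Maximize $\sum_x(1-p_x)I_x$ while preserving both $\sum_x\E\Lambda_x$ and $\sum_x\E|\Lambda_x-m_x|$. This is a linear program with two equality constraints, so some optimum has at most two fractional weights. At that optimum, replace every variable with $p_x>0$ by its mean. This preserves the total mean and does not increase the total absolute deviation.

Every nonconstant variable now lies within $b$ of $m_x$. The fractional weights cost at most $2L$, so the total information $I'$ of the new laws satisfies
\[
I'\ge(1-2\eta)I-CL\eta^{-3}.
\]

\emph{Step 3: enter the ball.} Draw the variables independently, in order. Track the partial sums of $\Lambda_x-\E\Lambda_x$ and of $|\Lambda_x-m_x|-\E|\Lambda_x-m_x|$. As soon as either exceeds $\eta A$ in absolute value, stop and set all remaining variables equal to their means.

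Each of the two full sums has variance at most $2Ab$. By Kolmogorov's inequality, the probability of stopping is at most $4\eta$. The increments are at most $2b\le\eta A$ in absolute value. Hence the final vector always satisfies
\[
\Big|\sum_x\Lambda_x-n\Big|\le2\eta A,\qquad\sum_x|\Lambda_x-m_x|\le2A-2\eta A .
\]
Consequently $\nu=\Lambda/\sum_x\Lambda_x$ belongs to $\Ball$.

Let the $Y_x$ be independent with laws $P_{\Lambda_x}$ given $\Lambda$. By the chain rule,
\[
I(\Lambda;Y)\ge\sum_xI(\Lambda_x;Y_x\,|\,\Lambda_{x'},\,x'<x)\ge(1-4\eta)I'.
\]
Given $\Lambda$ and $K=|Y|$, the vector $Y$ is the count vector of $K$ samples from $\nu$. Also $H(K)\le2L$ and $\E(K-n)^+\le2\eta n+\sqrt{2n}$. By Lemma~\ref{le:pois}(c),
\[
I(\Lambda;Y)\le H(K)+\E\,\Rav_K\le2L+\big(1+2\eta+\sqrt{2/n}\big)\Rav_n .
\]
Let $I$ tend to ${\cal C}_n$ and use $\Rav_n\le2{\cal C}_n$. We obtain
\[
\Rav_n\ge{\cal C}_n-C\big(\eta\,{\cal C}_n+{\cal C}_n/\sqrt n+L\eta^{-3}\big).
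\]
If ${\cal C}_n\ge256L$, take $\eta=(L/{\cal C}_n)^{1/4}$ and use \eqref{small}. Otherwise ${\cal C}_n\le4{\cal C}_n^{3/4}L^{1/4}$, and the lower bound is trivial.

The last assertion of the theorem follows from ${\cal C}_n\ge\Rav_n/2\ge c\,\Phi_n$. \qed

\subsection{Proof of Theorem~\ref{th:np}}\label{ap:np}

We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive integers $v_1,\dots,v_r$ with sum $M$, decide whether some subset has sum $M/2$.

Put $v_i=0$ for $r<i\le2r$ and $T=(2r+1)M$. Take $2r$ symbols with
\[
\mu(i)=\frac{M+v_i}{T}\ge\frac1{2r+1},
\]
and $K=10(2r+1)$ null symbols of nominal probability zero. A set of mass $1/2$ exists exactly when the instance has a solution. Otherwise every set has mass at distance at least $1/(2T)$ from $1/2$. Let $q(i)=\mu(i)/2$, and let $q=1/(2K)$ on each null symbol.

Suppose that a set $S\subseteq\{1,\dots,2r\}$ has mass $1/2$. Choose $S$ or its complement at random, and move all its mass to one uniformly chosen null symbol. The resulting sources lie in the ball, their mean is $q$, and each has $\D(\nu\|q)=\frac12\log(2K)$. Hence $\Rav_1\ge\frac12\log(2K)$.

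Now let $\nu$ be any source in the ball. Write its mass on the null symbols as $\frac12-\gamma$. Then $\gamma\ge0$ and $\sum_i(\nu(i)-\mu(i))^+\le\gamma$. Put $\tilde\nu(i)=\min\{\nu(i),\mu(i)\}$ and
\[
\varepsilon=\sum_i\min\{\tilde\nu(i),\ \mu(i)-\tilde\nu(i)\}.
\]
By convexity in the first case, and by $\log v\le v-1$ in the second,
\[
\nu(i)\log\frac{\nu(i)}{\mu(i)}\le\begin{cases}
(\nu(i)-\mu(i))\log(e(2r+1)),&\nu(i)>\mu(i),\\
-\frac12\min\{\nu(i),\mu(i)-\nu(i)\},&\nu(i)\le\mu(i).
\end{cases}
\]
The null symbols contribute at most $(\frac12-\gamma)\log K$ to $\D(\nu\|q)$. Since $\log(5/e)>1/2$,
\[
\D(\nu\|q)\le(\tfrac12-\gamma)\log K+(\tfrac12+\gamma)\log2+\gamma\log(e(2r+1))-\frac\varepsilon2
\le\frac12\log(2K)-\frac{\gamma+\varepsilon}2 .
\]
The total mass of $\tilde\nu$ lies in $[\frac12,\frac12+\gamma]$. Rounding each $\tilde\nu(i)$ to the nearer of $0$ and $\mu(i)$ therefore gives a set whose mass is within $\gamma+\varepsilon$ of $1/2$. If the instance has no solution, it follows that
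\[
\Rav_1\le\frac12\log(2K)-\frac1{4T}.
\]
Thus ${\cal O}(\log T)$ bits of precision decide the instance. \qed

\subsection{Proof of Corollary~\ref{co:unif}}\label{ap:unif}

If $n\alpha<1$, then $\kappa<1$, $\uw=(1+\alpha)/k$ and $z>\alpha k$, so the claim is Theorem~\ref{th:av}. Otherwise put $m=n/k$. Then
\[
\Phi_n=\min\{A\log(1+\alpha k),\ F\},\qquad F=\inf_t\{As+k\psi(u)\}.
\]
By monotonicity, $F$ lies between $\min\{As,k\psi(u)\}$ and $As+k\psi(u)$ for every $t$.

Let $\kappa\ge1$. At $t=1/(m\alpha)\le1$ we have $As\le k$ and $u\ge1/(2\kappa)$. At $t=\log(1+\kappa)/(m\alpha)\le1$ we have $As\ge\frac k2\log(1+\kappa)$ and $u\le2\log^2(1+\kappa)/\kappa$. By \eqref{psi}, $F\asymp k\log(1+\kappa)$. The other term of the minimum is at least $A\alpha/2=k\kappa/2$, so it does not change the order.

Let $\kappa<1$, and put $\ell=\log(e/\kappa)=mz$ and $s_1=\log(1+z+\sqrt z)$. If $z\le1$, then $s_1\asymp\sqrt z$ and $m\alpha s_1\asymp\sqrt{\kappa\ell}$. If $z>1$, then $\kappa\le m<\ell$, so $1\le s_1\lesssim\ell$ and $\kappa\le m\alpha\le\sqrt{\kappa\ell}$. In both cases $s_1\lesssim\ell$ and
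\[
k\kappa\lesssim As_1\lesssim k\kappa^{1/4}.
\]
At $s=s_1$ we have $st\ge z$, so $u\ge\ell$ and $F\le As_1+2ke^{-\ell}\lesssim As_1$. At $s=s_1/C$, for a large absolute $C$, we have $st\le z/4$ and $s\le\ell/4$. Then $u\le\ell/4$, and $F\ge\min\{As_1/C,\,ke^{-\ell/4}\}\gtrsim As_1$. Hence $F\asymp As_1$. \qed

\end{document}
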